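# The minimax gain from a two-mode network of unknown form in latent space models for one-mode networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A latent space model for a one-mode network can borrow information from a two-mode network on the same nodes. Fan et al. (2024) proved that, when both networks follow logistic inner-product models, a gradient step can lower the error of the shared latent vectors by an unspecified amount. Here the order of the gain is determined, and the parametric model for the two-mode network is removed. Each node of the second type may respond to the latent traits through its own unknown smooth function. Upper and lower bounds that match up to constants are obtained in terms of the two network sizes, the two densities, the smoothness and the spread of the traits. They give necessary and sufficient conditions for the two-mode network to improve the rate. For dense networks whose traits cover their domain, a polynomial-time update of a one-mode estimate attains the optimal rate.

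*Keywords:* Latent space model; Minimax rate; Two-mode network; Unknown link function

## 1. Introduction

Relations among a set of individuals are often recorded together with their relations to objects of another kind. Users of a review platform have friends and also review businesses, and authors have coauthors and also attend conferences. The first kind of relation forms a one-mode network $A$ on $n_1$ nodes. The second forms a two-mode network $D$ between those nodes and $n_2$ others, where $n_2$ may be much larger than $n_1$.

The latent space model (Hoff et al., 2002) describes $A$ by a vector $Z_i\in\mathbb R^k$ and a degree parameter for each node. In a dense network, the vectors can be estimated with mean squared error of order $1/n_1$ per node (Ma et al., 2020), and distributional results are available (Li et al., 2023; Tian et al., 2026). Fan et al. (2024) added a logistic inner-product model for $D$ with the same vectors. Their Theorem 2, which follows an argument of Zhang et al. (2022b), states that a sufficiently short gradient step reduces the error of an estimate based on $A$. It requires an inequality between unknown estimation errors, and it gives no rate for the reduction.

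Sharper results have been obtained for related kinds of auxiliary data. Tian et al. (2024) established oracle rates for vectors shared by heterogeneous networks, and Xie and Huang (2026) developed one-step inference for multilayer networks. Lee and Xie (2026) and Chen et al. (2026) combined a network with covariates or proxy embeddings. In these works the auxiliary data depend on the latent vectors through a specified linear or generalized linear model. Such an assumption is hard to defend for a two-mode network, since a business may attract customers through any nonlinear combination of their traits.

Nonparametric dependence has been studied in other settings. Fan et al. (2016) and Tang et al. (2026) let latent vectors be smooth functions of *observed* side information. Jalan et al. (2024) used a network with shared latent variables to estimate edge probabilities in a second network, most of whose nodes are unobserved. To our knowledge, it has not been determined whether a two-mode network of unknown form can improve on the parametric rate of a fully observed one-mode network.

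In this work, we answer this question. Each column of $D$ depends on $d$ traits, which include $Z_i$, through its own unknown function of Hölder smoothness $s>1$. For dense networks whose traits cover their domain at a fixed resolution, the minimax error per node is of order

$$\min\Big\{\frac1{n_1},\ \frac1{n_2}+n_1^{-4s/(2s+d)}\Big\}.$$

The rate therefore improves if and only if $n_2/n_1\to\infty$ and $s>d/2$. For arbitrary configurations of traits, $1/n_2$ is replaced by $(n_1n_2)^{-1/2}$, and this is also sharp. The full result covers sparse networks, including one-mode networks of bounded average degree. In the setting of Fan et al. (2024), it shows that the total squared error tends to zero whenever $n_1\to\infty$ and $n_2/n_1\to\infty$.

Section 2 describes the model and two estimators. Section 3 states the results, and Section 4 discusses their limits. All proofs are in the Appendix.

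## 2. Models and methodology

### 2.1. Model and notations

Fix $1\le k\le d$, $R\ge1$ and a compact convex set $\Omega\subset[-R,R]^d$ with $0$ in its interior. Node $i$ of the first type has a nonrandom trait vector $X_i\in\Omega$, whose first $k$ coordinates form $Z_i^*$. The matrix $A$ is symmetric, and its diagonal is not used. The variables $A_{ij}$, $i<j$, and $D_{ij}$ are independent Bernoulli variables with

$$\operatorname{logit}P^A_{ij}=\log\rho_A+\alpha_i^*+\alpha_j^*+Z_i^{*\top}Z_j^*,\qquad P^D_{ij}=\rho_Df_j(X_i).\tag{1}$$

The functions $f_1,\dots,f_{n_2}:\Omega\to[0,1]$ are unknown. The density levels $\rho_A,\rho_D\in(0,1]$ are treated as known. We write $N=n_1^2\rho_A$, which is the order of the number of edges in $A$.

Let $Z^*$ have rows $Z_i^{*\top}$, and let $J_1=I-1_{n_1}1_{n_1}^\top/n_1$. Since $Z^*$ is identified only up to a rigid motion, the loss is

$$\ell(Z,Z^*)=\frac1{n_1}\min_{O^\top O=I_k}\|J_1(ZO-Z^*)\|_F^2 .$$

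We use $|\cdot|$ for the Euclidean norm or the size of a set, $\|\cdot\|$ for the spectral norm and $\sigma$ for the sigmoid function. The $r$th singular value is $\mathrm{sv}_r$, taken to be zero beyond the dimension of the matrix. The space of vectors supported on a set $S$ of nodes is $\mathbb R^S$.

**Remark 1.** The model of Fan et al. (2024) is the case $\rho_A=\rho_D=1$, $d=k+1$, $X_i=(Z_i^*,\beta_i)$ and $f_j(z,\beta)=\sigma(\beta+\gamma_j+z^\top W_j)$. Model (1) also allows links that differ between columns, ideal-point preferences, and further traits that affect $D$ alone.

### 2.2. Parameter estimation

A smooth deformation of the traits can be absorbed into the $f_j$, so $D$ cannot identify $Z^*$. It can, however, narrow the possibilities to a short list, from which $A$ then selects.

The selection must avoid the cost of estimating $n_1$ degree parameters. For this purpose we use the tetrad likelihood of Graham (2017). For an ordered quadruple $q=(i,i',j,j')$ of distinct nodes, define

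$$I_q=A_{ij}A_{i'j'}(1-A_{ij'})(1-A_{i'j}),\qquad \Delta_q(Z)=(Z_i-Z_{i'})^\top(Z_j-Z_{j'}),$$

$$\mathcal L(Z)=N^{-2}\sum_qI_q\log\{1+e^{-\Delta_q(Z)}\}.$$

**Algorithm 1** (list and select). The inputs are integers $r$ and $M$, a finite set $\mathcal G$ of continuous functions on $\Omega$, and a constant $\lambda$.

1. Put $Y=D/(\rho_D\sqrt{n_1n_2})$. Let $\widehat\Lambda$ minimize $\mathrm{sv}_{r+1}(YY^\top-\Lambda)$ over diagonal matrices with entries in $[0,\rho_D^{-2}]$. Let $\widehat{\mathcal S}$ be the range of the rank-$r$ truncated singular value decomposition of $YY^\top-\widehat\Lambda$.
2. For each set $S$ of at most $2r$ nodes, fix a $1/n_1$-net of the unit ball of $\widehat{\mathcal S}+\mathbb R^S$ with at most $(3n_1)^{3r}$ points.
3. For each such $S$, all $u_1,\dots,u_M$ in its net and all $g_1,\dots,g_M\in\mathcal G$, compute
$$X_i'\in\arg\min_{x\in\Omega}\sum_{a=1}^M\{\sqrt{n_1}\,u_{ai}-g_a(x)\}^2,\qquad i\le n_1.$$
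Add the matrix formed by the first $k$ coordinates of the $X_i'$ to a list $\mathcal C_D$.
4. Let $\mathcal C_A$ consist of all $n_1\times k$ matrices with entries in $(n_1\rho_A)^{-1/2}\mathbb Z\cap[-R,R]$.
5. Output a minimizer $\widehat Z$ of $\mathcal L(Z)+\operatorname{pen}(Z)$ over both lists. The penalty is $\lambda\log|\mathcal C_D|/N$ on $\mathcal C_D$ and $\lambda n_1/N$ on $\mathcal C_A$.

Step 1 treats the diagonal of the Gram matrix as missing, an idea from diagonal deletion and heteroskedastic principal components (Florescu and Perkins, 2016; Cai et al., 2021; Zhang et al., 2022a). Step 5 uses a complexity penalty in the manner of Barron and Cover (1991).

Algorithm 1 is an exhaustive search. The next procedure instead updates an estimate $\widetilde Z$ obtained from $A$, and runs in polynomial time for fixed $M$ and $s$.

**Algorithm 2** (projection update). The inputs are $\widetilde Z$, $M$, $s$ and a bandwidth $h$.

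1. For each $M$-tuple $\mathbf a$ of nodes, with repetitions allowed, and each $i\notin\mathbf a$, put $U_i=n_2^{-1}((DD^\top)_{ia_1},\dots,(DD^\top)_{ia_M})$.
2. Choose greedily a maximal $h$-separated subset of the $U_i$. Form cells by assigning each $U_i$ to a nearest member of this subset.
3. Let $\mathcal S_{\mathbf a}\subset\mathbb R^{n_1}$ consist of the vectors that are arbitrary on $\mathbf a$ and are polynomials in $U_i$ of degree less than $s$ on each cell.
4. Project the columns of $\widetilde Z$ onto each $\mathcal S_{\mathbf a}$. Output the projection $\check Z$ closest to $\widetilde Z$ in Frobenius norm.

Projection onto a sieve space is the device of Fan et al. (2016). Here common-neighbor counts, which Zhang et al. (2017) used for graphon estimation, take the place of observed covariates.

## 3. Theoretical results

For $s>1$, let $\mathcal H^s$ be the following Hölder ball on $\Omega$. All derivatives of order at most $\lceil s\rceil-1$ are bounded by $L$, and those of the highest order are Hölder with exponent $s-\lceil s\rceil+1$ and constant $L$. Let $\mathcal H^{\rm an}$ consist of the members of $\mathcal H^2$ that, for every integer $q\ge0$, are uniformly within $Le^{-q/L}$ of a polynomial of degree at most $q$. We use the following conditions.

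- **(C1)** $\max_i|\alpha_i^*|\le L$, $Z^{*\top}J_1Z^*/n_1\succeq\tau I_k$ and $n_1\rho_A\ge1$.
- **(C2)** $n_2^{-1}\sum_j\{f_j(x)-f_j(x')\}^2\ge\tau|x-x'|^2$ for all $x,x'\in\Omega$.
- **(C3)** All $f_j$ belong to $\mathcal H$, which is either $\mathcal H^s$ or $\mathcal H^{\rm an}$, and $n_1\rho_D\ge\log^3n_1$.

Condition (C2) says that nodes with different traits behave differently in $D$. It replaces the eigenvalue condition on $W$ in Fan et al. (2024). Constants $c,C>0$ depend only on $(\Omega,R,k,s,L,\tau)$, and $n_1$ is assumed to exceed such a constant.

Lemma 2 in Appendix B provides a constant resolution $h_0>0$. Let $x_1,\dots,x_M\in\Omega$ be a fixed $h_0$-net of $\Omega$; this defines $M$ in both algorithms. The *coverage* of the traits is

$$\nu=\min_{x\in\Omega}\#\{i:|X_i-x|\le h_0\}.$$

It may be zero. It is of order $n_1$ with high probability when the traits are sampled from a density bounded below on $\Omega$. Define

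$$\delta_\nu=\frac1{n_2\rho_D}+\frac1{\rho_D\sqrt{n_1n_2}+\nu n_2\rho_D^2},\qquad 
\mathcal R_\nu=\min\Big\{\frac1{n_1\rho_A},\ \delta_\nu+N^{-2s/(2s+d)}\Big\}.$$

In Algorithm 1, take $\lambda$ to be a large constant and $\mathcal G$ to be a minimal $\varepsilon$-net of $\mathcal H$ in the uniform norm. For $\mathcal H^s$, put $\varepsilon=N^{-s/(2s+d)}$ and $r=\lceil\varepsilon^{-2d/(2s+d)}\rceil$. For $\mathcal H^{\rm an}$, put $\varepsilon=1/n_1$ and $r=\lceil C\log^dn_1\rceil$ with $C$ large. None of these choices involves $\nu$.

**Theorem 1.** *Under (C1)–(C3) with $\mathcal H=\mathcal H^s$,*

$$\mathbb E\,\ell(\widehat Z,Z^*)\le C\mathcal R_\nu .$$

*With $\mathcal H=\mathcal H^{\rm an}$, the same bound holds with $N^{-2s/(2s+d)}$ replaced by $(\log n_1)^{d+1}/N$. Under (C1) alone, $\mathbb E\,\ell(\widehat Z,Z^*)\le C/(n_1\rho_A)$ for every network $D$ that is independent of $A$.*

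By the last statement, an uninformative or misspecified two-mode network cannot worsen the rate. The next result shows that no term of $\mathcal R_\nu$ can be improved.

**Theorem 2.** *Let $L$ be sufficiently large and $\tau$ sufficiently small, depending on $(\Omega,R,s)$. Let $n_2\ge d+1$, let $\nu$ be an integer with $0\le\nu\le n_1/(4M)$, and let the densities be as in (C1) and (C3). Then*

$$\inf_{Z'}\ \sup\ \mathbb E\,\ell(Z',Z^*)\ge c\,\mathcal R_\nu .$$

*The infimum is over all estimators based on $(A,D)$. The supremum is over all parameters with coverage at least $\nu$ that satisfy (C1)–(C3) with $\mathcal H=\mathcal H^s$. For estimators based on $A$ alone, the lower bound is $c/(n_1\rho_A)$.*

Hence $\mathcal R_\nu$ is the minimax rate. The two-mode network improves the rate if and only if

$$n_1\rho_A=o\Big(\min\big\{n_2\rho_D,\ \ \rho_D\sqrt{n_1n_2}+\nu n_2\rho_D^2,\ \ n_1^{2s/d}\big\}\Big).\tag{2}$$

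The three quantities in (2) have different origins. The first is the degree of a node in $D$, and it would be present even if the $f_j$ were known. The second measures how well the directions in which the rows of $P^D$ vary can be learned. It is immaterial once $\nu\rho_D\ge1$. The third comes from the deformation of the traits, which only $A$ can resolve.

In particular, suppose that $\nu\rho_D\ge1$ and $n_2\rho_D\le N^{2s/(2s+d)}$. Then the rate is $1/(n_1\rho_A+n_2\rho_D)$, so the two degrees add although all $n_2$ link functions are unknown.

**Corollary 1.** *Consider the model in Remark 1 under the assumptions of Fan et al. (2024), with fixed constants. That is, $k$ is fixed, the logits are bounded, $Z^*$, $W$ and $\beta$ are centered, and the eigenvalues of $Z^{*\top}Z^*/n_1$ and $W^\top W/n_2$ are bounded away from zero. Then*

$$\mathbb E\min_O\|J_1\widehat ZO-Z^*\|_F^2\le C\min\Big\{1,\ \Big(\frac{n_1}{n_2}\Big)^{1/2}+\frac{(\log n_1)^{k+2}}{n_1}\Big\}.$$

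*If $\nu\ge1$, the term $(n_1/n_2)^{1/2}$ may be replaced by $n_1/n_2$.*

Theorem 2 of Fan et al. (2024) starts from an error of order one on this scale and guarantees some decrease under their inequality (5). Corollary 1 needs no such inequality, and its estimator does not use the logistic form of $D$.

We finally consider Algorithm 2. Reparametrize the model for $A$ so that $J_1Z^*=Z^*$, absorbing the mean into $\alpha^*$. Let $L_A$ be the negative log-likelihood of $A$. For an estimate $(\widetilde\alpha,\widetilde Z)$ with $J_1\widetilde Z=\widetilde Z$ and a constant $C_*$, let $\mathcal E$ be the event that

$$|\widetilde\alpha-\alpha^*|^2+\min_O\|\widetilde ZO-Z^*\|_F^2\le C_*,\qquad |\nabla L_A(\widetilde\alpha,\widetilde Z)|^2\le C_*n_1 .$$

The first requirement is the accuracy assumed by Fan et al. (2024). The second relaxes their vanishing gradient in $Z$, but also covers the gradient in $\alpha$. See Ma et al. (2020) and Tian et al. (2026) for the computation of likelihood-based initial estimates.

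**Theorem 3.** *Assume (C1)–(C3) with $\mathcal H=\mathcal H^s$, $\rho_A=\rho_D=1$, $n_2\ge n_1$ and $\nu\ge1$. Take $h=\max\{n_1^{-2/(2s+d)},n_2^{-1/(2s)}\}$. Then, with $C$ depending also on $C_*$,*

$$\mathbb E\{\ell(\check Z,Z^*)1_{\mathcal E}\}\le C\big(n_2^{-1}+n_1^{-4s/(2s+d)}\big).$$

This is the minimax rate when $s\ge d/2$. When $s<d/2$ or $n_2<n_1$, the initial estimate already has the minimax rate.

## 4. Conclusions

We have determined, up to constants, how much a two-mode network with unknown smooth links can improve the estimation of shared latent vectors. Condition (2) characterizes when the rate improves.

The results have three limits. First, they concern orders of magnitude for fixed $k$ and $d$, so they do not measure gains by a constant factor. Second, optimality is proved over Hölder classes. It is not claimed for $\mathcal H^{\rm an}$ or for a two-mode network that is known to be logistic. Third, the polynomial-time guarantee requires dense networks and positive coverage. Efficient computation in the remaining cases, and the regime $n_1\rho_D<\log^3n_1$, are left open.

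## Appendix

Appendix A analyzes the selection step. Appendix B proves Theorem 1 and Corollary 1. Appendices C and D prove Theorems 2 and 3. Throughout, $n=n_1$, $m=n_2$ and $F(x)=m^{-1/2}(f_1(x),\dots,f_m(x))^\top$, so that $|F(x)|\le1$.

## Appendix A. The selection step

**Lemma 1.** *Under (C1), there are a set $\mathcal A$ of graphs with $\mathbb P(A\notin\mathcal A)\le n^{-4}$ and constants $c_1,C_1$ with the following property. Fix $Z\in[-R,R]^{n\times k}$ and $x\ge0$, and put $\ell=\ell(Z,Z^*)$. The probability that $A\in\mathcal A$ and*

$$c_1\ell-C_1\frac{x+1}N\le\mathcal L(Z)-\mathcal L(Z^*)\le C_1\ell+C_1\frac{x+1}N\tag{S1}$$

*fails is at most $2e^{-x}$.*

**Proof.** Write $V(A)=\mathcal L(Z)-\mathcal L(Z^*)$. Let $v_i$ be the norm of row $i$ of $J_1(ZO-Z^*)$ for an optimal $O$. Then $v_i\le C$, $\sum_iv_i^2=n\ell$, and

$$|\Delta_q(Z)-\Delta_q(Z^*)|\le C(v_i+v_{i'}+v_j+v_{j'}).\tag{S2}$$

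*The mean.* Let $\bar q$ be $q$ with $j$ and $j'$ exchanged. Then $\Delta_{\bar q}=-\Delta_q$, $\mathbb EI_q/\mathbb EI_{\bar q}=e^{\Delta_q(Z^*)}$, and $\kappa_q=\mathbb EI_q+\mathbb EI_{\bar q}\asymp\rho_A^2$. The pair $q,\bar q$ therefore contributes to $N^2\mathbb EV$ the amount

$$\kappa_q\operatorname{KL}\{\sigma(\Delta_q(Z^*))\,\|\,\sigma(\Delta_q(Z))\}\asymp\rho_A^2\{\Delta_q(Z)-\Delta_q(Z^*)\}^2,$$

where KL is the Kullback–Leibler divergence between Bernoulli laws.

If repeated indices are allowed, the squares sum to $4n^2\|J_1(ZZ^\top-Z^*Z^{*\top})J_1\|_F^2$. Lemma 5.4 of Tu et al. (2016) states that

$$\|BB^\top-B_0B_0^\top\|_F^2\ge2(\sqrt2-1)\,\mathrm{sv}_k^2(B_0)\min_O\|BO-B_0\|_F^2$$

for $n\times k$ matrices. By (C1), the sum is thus at least $cn^4\ell$. By (S2), it is at most $Cn^4\ell$, and quadruples with repeated indices contribute at most $Cn^3\ell$. Hence $\mathbb EV\asymp\ell$.

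*The set $\mathcal A$.* Let $\mathcal A$ consist of the graphs with

$$\max_i\deg_i\le d_0=C(n\rho_A+\log n),\qquad\sum_i\deg_i^2\le CN^2/n .$$

The first bound fails with probability at most $n^{-5}$, by Bernstein's inequality. For the second, the variables $\deg_i^+=\sum_{j>i}A_{ij}$ are independent and have second moments at most $C(n\rho_A)^2$. Hoeffding's inequality gives $\sum_i\min(\deg_i^+,d_0)^2\le Cn(n\rho_A)^2$ except with probability $\exp(-cn/\log^4n)$. The same holds for the sums over $j<i$. This proves the probability bound. Note that $\mathcal A$ is closed under deletion of edges.

*Concentration.* Delete an edge $\{a,b\}$ from a graph in $\mathcal A$. If this changes $I_q$, then either the other two nodes of $q$ form an edge, or they are a neighbor of $a$ and a neighbor of $b$. By (S2) and the Cauchy–Schwarz inequality, $N^2V$ changes by at most

$$C\Big\{(v_a+v_b)\sum_i\deg_i+\sum_iv_i\deg_i+d_0^2(v_a+v_b)+d_0^{3/2}\sqrt{n\ell}\Big\}\le CN(v_a+v_b+\sqrt\ell).$$

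Put $c_{ab}=C(v_a+v_b+\sqrt\ell)/N$. Any two graphs in $\mathcal A$ are joined within $\mathcal A$ through their intersection. Thus $V$ is 1-Lipschitz on $\mathcal A$ for the Hamming distance with weights $c_{ab}$.

Extend it to all graphs by $\overline V(A)=\min_{A'\in\mathcal A}\{V(A')+\operatorname{dist}(A,A')\}$. This function is 1-Lipschitz and equals $V$ on $\mathcal A$. Both $|V|$ and $|\overline V|$ are at most $Cn^2$, so $|\mathbb E\overline V-\mathbb EV|\le C/N$.

The Doob martingale of $\overline V$ has increments bounded by $\max c_{ab}\le C/N$. Its total conditional variance is at most $\sum_{a<b}P^A_{ab}c_{ab}^2\le C\ell/N$. By the martingale Bernstein inequality (Freedman, 1975),

$$|\overline V-\mathbb E\overline V|\le C(\sqrt{x\ell/N}+x/N)$$

with probability at least $1-2e^{-x}$. Together with $\mathbb EV\asymp\ell$, this gives (S1). ∎

**Proposition 1.** *Assume (C1). Let $\mathcal C_D\subset[-R,R]^{n\times k}$ be any finite nonempty list that is independent of $A$. If $\lambda$ is a large enough constant, Steps 4 and 5 of Algorithm 1 give*

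$$\mathbb E\{\ell(\widehat Z,Z^*)\mid\mathcal C_D\}\le C\min\Big\{\frac1{n\rho_A},\ \min_{Z\in\mathcal C_D}\ell(Z,Z^*)+\frac{1+\log|\mathcal C_D|}N\Big\}.$$

**Proof.** Put $c_2=c_1/(2C_1)$ and $b=(n\rho_A)^{-1/2}\le1$. For $Z\in\mathcal C_A$,

$$N\ell(Z,Z^*)=b^{-2}\min_{O,z}\|Z-Z^*O-1_nz^\top\|_F^2,$$

and the optimal $z$ is bounded. Discretizing $(O,z)$ gives at most $(C/b)^{k^2+k}\le e^{Cn}$ matrices $Z^{(l)}$ such that each $Z$ satisfies $N\ell(Z,Z^*)\ge\|Z-Z^{(l)}\|_F^2/(2b^2)-n$ for some $l$. Also, $\sup_y\sum_{j\in\mathbb Z}e^{-c_2(j-y)^2/2}\le C$. Summing coordinate by coordinate, we obtain

$$\sum_{Z\in\mathcal C_A}e^{-c_2N\ell(Z,Z^*)}\le e^{C_0n}$$

for a constant $C_0\ge1$.

Set $\pi(Z)=C_0n$ on $\mathcal C_A$ and $\pi(Z)=\log|\mathcal C_D|$ on $\mathcal C_D$. Apply Lemma 1 to each candidate with $x=t+\pi(Z)+c_2N\ell(Z,Z^*)$. The failure probabilities sum to at most $4e^{-t}$.

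Take $\lambda\ge C_0C_1$, so that $C_1\pi/N\le\operatorname{pen}\le\lambda\pi/N$. If $A\in\mathcal A$ and no failure occurs, then every candidate $Z$ satisfies

$$\frac{c_1}2\ell(\widehat Z,Z^*)-C_1\frac{t+1}N\le\mathcal L(\widehat Z)-\mathcal L(Z^*)+\operatorname{pen}(\widehat Z)\le C\Big\{\ell(Z,Z^*)+\frac{\pi(Z)+t+1}N\Big\}.$$

Integrate over $t$, and use $\ell\le C$ when $A\notin\mathcal A$. Finally, $\mathcal C_A$ contains a matrix with loss at most $kb^2$, and $n/N=b^2$. ∎

## Appendix B. Proofs of Theorem 1 and Corollary 1

The first lemma shows that a bounded number of weighted averages of the $f_j$ separate the traits.

**Lemma 2.** *Under (C2) and (C3), there are constants $h_0,c_0>0$ with the following property. Let $x_1,\dots,x_M$ be an $h_0$-net of $\Omega$. Let $y_a$ lie in the convex hull of $\{F(x):x\in\Omega,\ |x-x_a|\le h_0\}$, and put $\Phi_a(x)=\langle F(x),y_a\rangle$. Then $\Phi_a\in\mathcal H$, and $\Phi=(\Phi_1,\dots,\Phi_M)$ satisfies*

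$$|\Phi(x)-\Phi(x')|\ge c_0|x-x'|,\qquad x,x'\in\Omega .$$

**Proof.** Each $\Phi_a$ has the form $m^{-1}\sum_jt_jf_j$ with $t_j\in[0,1]$. It belongs to $\mathcal H$ because $\mathcal H$ is convex and contains zero.

The map $F$ is Lipschitz, and $\nabla F$ is Hölder with exponent $\gamma=\min(s-1,1)$, where $s=2$ for $\mathcal H^{\rm an}$. For $x\ne x'$, put $e=(x-x')/|x-x'|$ and $w=\{F(x)-F(x')\}/|x-x'|$. Then $\sqrt\tau\le|w|\le C$.

Let $\Omega$ contain the ball of radius $r_0$ about $0$. We claim that, for a small constant $t\in(0,1)$, there are $p,p'\in\Omega$ with

$$\langle w,F(p)-F(p')\rangle\ge\tau tr_0/2 .$$

If $|x-x'|\ge tr_0$, take $(p,p')=(x,x')$. Otherwise take $p'=(1-t)x$ and $p=p'+tr_0e$, which lie in $\Omega$ by convexity. Both $w$ and $\{F(p)-F(p')\}/(tr_0)$ are then within $Ct^\gamma$ of $\nabla F(x)e$, and the claim follows.

The points $F(p)$ and $F(p')$ are within $Ch_0$ of some $y_a$ and $y_{a'}$. For small $h_0$, this gives $\langle w,y_a-y_{a'}\rangle\ge\tau tr_0/4$. The lemma holds with $c_0=\tau tr_0/8$. ∎

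**Lemma 3.** *Let $\Xi\in\mathbb R^{n\times m}$ have independent centered entries bounded by one, with variances at most $\rho$, where $n\rho\ge\log^3n$. For every fixed $B\in\mathbb R^{m\times q}$,*

$$\mathbb E\|\Xi B\|^2\le C(n+q)\rho\|B\|^2.$$

**Proof.** We use the norm bound of Bandeira et al. (2023) in the following form. For symmetric $p\times p$ matrices $H_l$ and independent standard Gaussian variables $g_l$,

$$\mathbb E\Big\|\sum_lg_lH_l\Big\|\le C(a+v\log^{3/2}p),\qquad a^2=\Big\|\sum_lH_l^2\Big\|,\quad v^2=\sup_{\|G\|_F\le1}\sum_l\langle H_l,G\rangle^2 .$$

By the Gaussian Poincaré inequality, the variance of this norm is at most $a^2$.

Assume $\|B\|=1$, and let $b_j^\top$ be the rows of $B$. Gaussian symmetrization reduces the problem to the matrix $\sum_{i,j}g_{ij}\Xi_{ij}e_ib_j^\top$. Condition on $\Xi$ and pass to the symmetric dilation, which has order $n+q$. Then $v^2\le2$ and

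$$a^2=\Big\|\sum_{i,j}\Xi_{ij}^2\operatorname{diag}\big(|b_j|^2e_ie_i^\top,\ b_jb_j^\top\big)\Big\|.$$

The summands are independent positive semidefinite matrices of norm at most one. Their sum has a mean of norm at most $(n+q)\rho$. The matrix Chernoff inequality (Tropp, 2015, Theorem 5.1.1) gives $\mathbb Ea^2\le2(n+q)\rho+\log(n+q)$. Finally, $\log^3(n+q)\le(n+q)\rho$, because $x^{-1}\log^3x$ decreases for large $x$. ∎

Write $Y=T+E$, where $T=\mathbb EY$ has rows $F(X_i)^\top/\sqrt n$. Let $\Pi$ be the projection onto the row space of $T$, which has dimension at most $n$. Put $\Lambda^\circ=\operatorname{diag}(EE^\top)$ and

$$\zeta_1=\|E\Pi\|^2,\qquad\zeta_2=\|EE^\top-\Lambda^\circ\|,\qquad\eta=\zeta_1+\zeta_2+\mathrm{sv}_{r+1}^2(T).$$

Lemma 3 yields

$$\mathbb E\zeta_1\le\frac C{m\rho_D},\qquad(\mathbb E\zeta_2^2)^{1/2}\le\frac C{m\rho_D}+\frac C{\rho_D\sqrt{nm}}.\tag{S3}$$

For the first bound, let the columns of $B$ be an orthonormal basis of the row space. For the second, let $E_I$ retain the rows of $E$ in a set $I$ and be zero elsewhere. Then $EE^\top-\Lambda^\circ$ is the average of $4E_IE_{I^c}^\top$ over all $I\subset\{1,\dots,n\}$. Apply Lemma 3 conditionally on $E_{I^c}$, and then again with $B=I_m$. This gives

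$$\mathbb E\|E_IE_{I^c}^\top\|^2\le\frac{Cn(n+m)\rho_D^2}{(nm\rho_D^2)^2},$$

and Jensen's inequality completes the proof of (S3).

**Lemma 4.** *Let $\overline T=T+E\Pi$. There is a set $S$ of at most $2r$ nodes such that the projection $Q$ onto $(\widehat{\mathcal S}+\mathbb R^S)^\perp$ satisfies $\|Q\overline T\,\overline T^\top\|\le10\eta$.*

**Proof.** Since $T\Pi=T$,

$$YY^\top-\Lambda^\circ=\overline T\,\overline T^\top-E\Pi E^\top+(EE^\top-\Lambda^\circ).$$

The last two terms together have norm at most $\eta$, and $\mathrm{sv}_{r+1}^2(\overline T)\le2\eta$. Thus $\mathrm{sv}_{r+1}(YY^\top-\Lambda^\circ)\le3\eta$. The matrix $\Lambda^\circ$ is feasible in Step 1, so the same bound holds with $\widehat\Lambda$ in its place.

Weyl's inequality now gives $\mathrm{sv}_{2r+1}(\widehat\Lambda-\Lambda^\circ)\le6\eta$. Hence the set $S$ of diagonal positions where this difference exceeds $6\eta$ in absolute value has at most $2r$ elements.

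Let $\widehat K$ be the truncation in Step 1. Then $\overline T\,\overline T^\top$ is within $4\eta$ of $\widehat K+\widehat\Lambda-\Lambda^\circ$. Moreover, $Q\widehat K=0$ and $\|Q(\widehat\Lambda-\Lambda^\circ)\|\le6\eta$. ∎

**Proof of Theorem 1.** The last assertion is contained in Proposition 1. For the others, we find a good member of $\mathcal C_D$ and then bound the length of the list.

*Approximation of the weighted averages.* If $\nu=0$, put $y_a=F(x_a)$. Otherwise, let $y_a$ be the average of $F(X_i)$ over $\nu$ nodes within $h_0$ of $x_a$. In either case $|y_a|\le1$, $|Ty_a|\le1$ and $\sqrt n\,(Ty_a)_i=\Phi_a(X_i)$.

Lemma 4 gives $\|Q\overline T\|^2\le10\eta$, so $|QTy_a|^2\le C\eta$. If $\nu\ge1$, we also have $y_a=T^\top b$ for a vector with $|b|^2=n/\nu$, and

$$QTy_a=Q\overline T\,\overline T^\top b-Q\overline T(E\Pi)^\top b-QE\Pi y_a .$$

Put $\psi(t)=\min(t,nt^2/\nu)$, with $\psi(t)=t$ when $\nu=0$. The two bounds combine to give

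$$|QTy_a|^2\le C\{\zeta_1+\psi(\eta)\}.$$

Now $\psi(t)\le t$, $\psi(t+t')\le4\psi(t)+4\psi(t')$ and $\mathbb E\psi(\zeta_2)\le\psi\{(\mathbb E\zeta_2^2)^{1/2}\}$. By (S3),

$$\mathbb E|QTy_a|^2\le C\{\delta_\nu+\mathrm{sv}_{r+1}^2(T)\}.\tag{S4}$$

*A good candidate.* Use the set $S$ from Lemma 4. Choose $u_a$ in its net within $1/n$ of $(I-Q)Ty_a$, and $g_a\in\mathcal G$ within $\varepsilon$ of $\Phi_a$. Write $U_i=\sqrt n\,(u_{1i},\dots,u_{Mi})$. Lemma 2 and the minimizing property of $X_i'$ give

$$c_0|X_i'-X_i|\le|\Phi(X_i')-\Phi(X_i)|\le2|U_i-\Phi(X_i)|+2\sqrt M\varepsilon .$$

Moreover, $n^{-1}\sum_i|U_i-\Phi(X_i)|^2\le\sum_a(|QTy_a|^2+n^{-2})$. By construction, $\log|\mathcal C_D|\le C(r\log n+\log|\mathcal G|)$. Proposition 1 and (S4) therefore yield

$$\mathbb E\,\ell(\widehat Z,Z^*)\le C\Big\{\delta_\nu+\mathrm{sv}_{r+1}^2(T)+\varepsilon^2+\frac{r\log n+\log|\mathcal G|}N\Big\}.\tag{S5}$$

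*The two classes.* Suppose that a space of dimension $p$ approximates every $f_j$ uniformly within $\varepsilon_p$. Then $T$ is within $\varepsilon_p$ of a matrix of rank at most $p$ in Frobenius norm. Hence $\mathrm{sv}_{2p}^2(T)\le\varepsilon_p^2/p$.

For $\mathcal H^s$, piecewise Taylor polynomials give $\varepsilon_p\le Cp^{-s/d}$, so $\mathrm{sv}_{r+1}^2(T)\le Cr^{-1-2s/d}\le C\varepsilon^2$. The entropy bound for Hölder balls is $\log|\mathcal G|\le C\varepsilon^{-d/s}$ (van der Vaart and Wellner, 1996, Theorem 2.7.1). Also, $r\log n\le C\varepsilon^{-d/s}$, because $2d/(2s+d)<d/s$ and $N\ge n$. Since $\varepsilon^{-d/s}/N=\varepsilon^2$, the right side of (S5) is at most $C(\delta_\nu+\varepsilon^2)$.

For $\mathcal H^{\rm an}$, polynomials of degree $C\log n$ approximate within $1/(4n)$ and form a space of dimension $O(\log^dn)$. Thus $\mathrm{sv}_{r+1}^2(T)\le n^{-2}$. A volume bound in that space gives $\log|\mathcal G|\le C\log^{d+1}n$. Substitution into (S5) completes the proof. ∎

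**Proof of Corollary 1.** The bounds in Fan et al. (2024) apply to the full logit matrices, including the diagonal. Taking row and column means and double centering shows that $\alpha^*$, $\beta$, $\gamma$, $Z^*Z^{*\top}$ and $Z^*W^\top$ have bounded entries. Hence the $Z_i^*$ are bounded. The eigenvalue condition on $Z^*$ then bounds the $W_j$.

On any fixed $\Omega$ containing the traits, the mean value theorem and the centering of $W$ give

$$m^{-1}\sum_j\{f_j(z,\beta)-f_j(z',\beta')\}^2\ge c\{(\beta-\beta')^2+m^{-1}|W(z-z')|^2\}.$$

This implies (C2). The $f_j$ are holomorphic and uniformly bounded on a fixed complex neighborhood of $[-R,R]^d$. Their Chebyshev expansions therefore converge geometrically, and $f_j\in\mathcal H^{\rm an}$ for large $L$.

Apply Theorem 1 with $d=k+1$ and $N=n^2$. For $m\ge n$, we have $n\delta_\nu\le2(n/m)^{1/2}$. For $\nu\ge1$, we have $n\delta_\nu\le2n/m$. ∎

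## Appendix C. Proof of Theorem 2

We use two families of parameters with a common layout. Set $\alpha^*=0$ and fix a cube $[-r_1,r_1]^d\subset\Omega$. Place the nodes as follows.

- Put $\nu$ nodes at each net point $x_a$. This guarantees the coverage.
- Take $G$ groups of equal size, containing between $n/4$ and $n/2$ nodes in total. For $\theta\in\{-1,1\}^G$, put group $l$ at $p_l+\theta_lbe_1$, where $p_l$ and $b$ are chosen below.
- Spread the remaining nodes, at least $n/4$ of them, as evenly as possible over the vertices of the cube. This guarantees (C1) for small $\tau$.

Let $Z^\theta$ be the resulting latent matrix, and let $\ell=\ell(Z^\theta,Z^{\theta'})$. Each vertex carries at least $cn$ fixed nodes. The optimal rigid motion therefore moves each vertex of $[-r_1,r_1]^k$ by at most $C\sqrt\ell$. Being affine, it moves every point of $[-R,R]^k$ by at most $C\sqrt\ell$. It follows that

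$$\ell(Z^\theta,Z^{\theta'})\ge\frac cn\|Z^\theta-Z^{\theta'}\|_F^2\ge\frac{cb^2}G\#\{l:\theta_l\ne\theta_l'\}.$$

Since $\sqrt\ell$ satisfies the triangle inequality, Assouad's lemma (Tsybakov, 2009, Theorem 2.12) applies. It gives a risk of at least $cb^2$, provided that the Kullback–Leibler divergence between the laws for any two neighboring sign vectors is at most one. The contribution of $A$ to this divergence is at most

$$CNb^2/G.\tag{S6}$$

*First family: deformations.* Let $G=\min\{\lfloor n/4\rfloor,\lceil N^{d/(2s+d)}\rceil\}$, with groups of size $\lfloor n/(2G)\rfloor$. Fix an open cube in $\Omega$ that contains no net point and no vertex. Inside it choose $G$ disjoint balls with centers $p_l$ and radius $h=cG^{-1/d}$.

Let $\varphi$ be a smooth function that equals one for $|x|\le1/2$ and vanishes for $|x|\ge3/4$. Put $b=c'\sqrt{G/N}$ and

$$\Psi^\theta(x)=x-be_1\sum_l\theta_l\varphi\{(x-p_l)/h\}.$$

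The choice of $G$ gives $b\le Cc'h^s$. For small $c'$, we therefore have $b\le h/2$, and $\Psi^\theta(x)-x$ has Hölder norm at most one and Lipschitz constant at most $1/2$.

Divide the columns as evenly as possible into $d$ types. For type $t$, let $f_j=1/2+\Psi^\theta_t/(8R)$. Then (C2) and (C3) hold.

We have $\Psi^\theta(p_l+\theta_lbe_1)=p_l$, and $\Psi^\theta$ fixes the traits of all other nodes. Thus the law of $D$ does not depend on $\theta$. By (S6), the risk is at least

$$cG/N\asymp\min\{(n\rho_A)^{-1},N^{-2s/(2s+d)}\}.\tag{S7}$$

*Second family: individual displacements.* Let $G=\lfloor n/2\rfloor$, with one node per group and $p_l=0$. Fix smooth functions $u,g:\mathbb R\to[-1/4,1/4]$ as follows. The function $u$ is constant on $[-r_1/4,r_1/4]$ and has positive derivative elsewhere. The function $g$ is a positive multiple of the identity on $[-r_1/2,r_1/2]$ and vanishes at $\pm r_1$. The curve $(u,g)$ is injective with nonvanishing derivative, so it is bi-Lipschitz on $[-R,R]$.

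Write $x^{(t)}$ for coordinate $t$ of $x$. Divide the columns as evenly as possible into $d+1$ types, with functions

$$\tfrac12+w_jg(x^{(1)}),\qquad\tfrac12+u(x^{(1)}),\qquad\tfrac12+\frac{x^{(t)}}{4R}\quad(2\le t\le d).$$

Conditions (C2) and (C3) hold for all signs $w_j\in\{-1,1\}$. Draw these signs independently and uniformly. The maximal risk dominates the resulting average risk, so we may apply Assouad's lemma to the mixture laws. The columns remain independent under these laws.

Let $b\le r_1/4$, and change the sign of one node $i$. Only columns of the first type are affected. In such a column, the law of the entries other than $D_{ij}$ is unchanged. Given those entries, $D_{ij}$ is Bernoulli with mean $\rho_D\{1/2\pm g(b)\bar w_j\}$, where $\bar w_j$ is the conditional mean of $w_j$. The column thus contributes at most $C\rho_Db^2\,\mathbb E\bar w_j^2$ to the divergence.

Let $q_\pm$ be the probability mass functions of the other entries given $w_j=\pm1$. Then

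$$\mathbb E\bar w_j^2=\sum\frac{(q_+-q_-)^2}{2(q_++q_-)}\le\sum(\sqrt{q_+}-\sqrt{q_-})^2\le\operatorname{KL}(q_+\|q_-)\le C\rho_D(nb^2+\nu).$$

The last step uses that $g$ vanishes at the vertices. Since also $|\bar w_j|\le1$, the total divergence is at most

$$Cb^2\big[n\rho_A+m\rho_D\min\{1,\rho_D(nb^2+\nu)\}\big].\tag{S8}$$

Take $b^2=c'\min\{(n\rho_A)^{-1},\delta_\nu\}$. If the first term of $\delta_\nu$ is the larger one, then $m\rho_Db^2\le2c'$. Otherwise, $m\rho_D^2(nb^4+\nu b^2)\le4c'^2+2c'$. In both cases (S8) is at most one for small $c'$, and the risk is at least $c\min\{(n\rho_A)^{-1},\delta_\nu\}$.

Combining this bound with (S7) proves the first assertion. If only $A$ is observed, (S6) allows $b^2=c'/(n\rho_A)$ in the second family, which proves the last assertion. ∎

## Appendix D. Proof of Theorem 3

Algorithm 2 is equivariant under orthogonal transformations of $\widetilde Z$. We may therefore assume that the optimal $O$ in the definition of $\mathcal E$ is the identity. Then $Z^{*\top}\widetilde Z$ is symmetric, a consequence of Procrustes alignment that Tian et al. (2026) also use.

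**Lemma 5.** *There is a random matrix $\Gamma$, depending only on $A$, such that $\langle\Gamma,B\rangle$ is centered and sub-Gaussian with variance proxy $C\|B\|_F^2/n$ for every fixed $B$. On $\mathcal E$, outside an event of probability at most $Cn^{-2}$,*

$$\|\widetilde Z-Z^*-\Gamma\|_F^2\le C\log^2n/n .$$

**Proof.** Put $a=\widetilde\alpha-\alpha^*$, $V=\widetilde Z-Z^*$ and $e_i=(a_i,V_i)$. Let $w_j=(1,Z_j^*)$ and $\widetilde w_j=(1,\widetilde Z_j)$. Let $\Theta$ be the true logit matrix, and let $\xi=A-P^A$ with zero diagonal.

With probability at least $1-Cn^{-2}$, we have $\|\xi\|\le C\sqrt n$ and $\max_i|\sum_j\xi_{ij}w_j|\le C\sqrt{n\log n}$. We work on this event and on $\mathcal E$, where all $e_i$ are bounded. Up to a constant factor, block $i$ of the gradient is

$$G_i=\sum_{j\ne i}\{A_{ij}-\sigma(\Theta_{ij}+e_i^\top w_j+e_j^\top\widetilde w_i)\}\widetilde w_j,\qquad\text{and}\quad\sum_i|G_i|^2\le Cn .$$

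Replacing $\widetilde w_j$ by $w_j$ and dropping $e_j^\top\widetilde w_i$ changes $G_i$ by at most $C\sum_j|e_j|\le C\sqrt n$. Hence

$$\Big|\sum_{j\ne i}\{\sigma(\Theta_{ij}+e_i^\top w_j)-P^A_{ij}\}w_j\Big|\le C\sqrt{n\log n}.$$

By (C1), the inner product of this sum with $e_i$ is at least $cn|e_i|^2$. Thus $\max_i|e_i|^2\le C\log n/n$.

Define a deterministic symmetric operator $H$ by

$$(He)_i=\sum_{j\ne i}\sigma'(\Theta_{ij})(e_i^\top w_j+e_j^\top w_i)w_j .$$

A Taylor expansion of $G_i$ gives $He=\chi+\chi'$, where $\chi_i=\sum_j\xi_{ij}w_j$ and

$$|\chi'|^2\le C\Big(\sum_i|G_i|^2+\|\xi\|^2\|V\|_F^2+n^3\max_i|e_i|^4\Big)\le Cn\log^2n .$$

Let $\mathcal T$ be the linear space of pairs $(a,V)$ with $J_1V=V$ and $Z^{*\top}V$ symmetric. It contains $e$. On this space,

$$\|a1_n^\top+1_na^\top+VZ^{*\top}+Z^*V^\top\|_F^2\ge2n|a|^2+2\tau n\|V\|_F^2 .$$

The diagonal contributes at most $C(|a|^2+\|V\|_F^2)$ to the left side. The compression of $H$ to $\mathcal T$ is therefore at least $cn$ times the identity.

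Let $H^-$ be the inverse of this compression, extended by zero on $\mathcal T^\perp$. Then $e=H^-\chi+H^-\chi'$ and $\|H^-\|\le C/n$. By Hoeffding's lemma, $\langle\chi,z\rangle$ has variance proxy $Cn|z|^2$ for fixed $z$. Take $\Gamma$ to be the latent vector part of $H^-\chi$. ∎

**Proof of Theorem 3.** On $\mathcal E$, the loss of $\check Z$ is bounded by a constant, because projections do not increase the Frobenius norm. Events of probability $O(n^{-2})$ may therefore be discarded.

*Dimensions.* For a tuple $\mathbf a$, put $\Phi^{\mathbf a}(x)=(\langle F(x),F(X_{a_l})\rangle)_{l\le M}$. Apply Hoeffding's inequality to the off-diagonal entries of $DD^\top$. With probability at least $1-n^{-2}$, every tuple and every $i\notin\mathbf a$ satisfy

$$|U_i-\Phi^{\mathbf a}(X_i)|\le C\sqrt{\log n/m}\le h/4 .$$

The last step uses $s>1$ and $m\ge n$. Since $\Phi^{\mathbf a}$ is Lipschitz, the cell centers have $ch$-separated traits. Hence

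$$\max_{\mathbf a}\dim\mathcal S_{\mathbf a}\le Ch^{-d}\le Cn^{2d/(2s+d)}.\tag{S9}$$

*Approximation.* Since $\nu\ge1$, there is a nonrandom tuple $\mathbf a^*$ with $|X_{a_l^*}-x_l|\le h_0$ for all $l$. Lemma 2 applies to $\Phi=\Phi^{\mathbf a^*}$. Consider one cell of this tuple, whose center has trait $x_0$. Every node in the cell satisfies $|X_i-x_0|\le Ch$.

By Lemma 2 and continuity, $\nabla\Phi(x_0)$ has a left inverse $B$ with $\|B\|\le1/c_0$. Taylor's theorem gives

$$B\{\Phi(x_0+t)-\Phi(x_0)\}=p(t)+O(|t|^s).$$

Here $p$ is a polynomial map of degree less than $s$ with bounded coefficients, $p(0)=0$ and $\nabla p(0)=I$. Truncating its formal inverse gives a polynomial map $q$ of degree less than $s$, also with bounded coefficients, such that $q(p(t))=t+O(|t|^{\lceil s\rceil})$. As $q$ is Lipschitz on bounded sets,

$$\big|x_0+q\big(B\{U_i-\Phi(x_0)\}\big)-X_i\big|\le C\{h^s+|U_i-\Phi(X_i)|\}.$$

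The space $\mathcal S_{\mathbf a^*}$ contains the constant vectors, so centering has no effect. The projection $\overline Z$ of $Z^*$ onto this space therefore satisfies

$$\|\overline Z-Z^*\|_F^2\le Cnh^{2s}+C\sum_{i\notin\mathbf a^*}|U_i-\Phi(X_i)|^2 .\tag{S10}$$

The last sum has expectation at most $Mn/m$.

*Selection.* Expanding the inequality $\|\widetilde Z-\check Z\|_F\le\|\widetilde Z-\overline Z\|_F$ gives $\|\check Z-\overline Z\|_F^2\le2\langle\widetilde Z-\overline Z,\check Z-\overline Z\rangle$. Let $Q_{\mathbf a}$ project onto $\mathcal S_{\mathbf a}+\mathcal S_{\mathbf a^*}$. Then

$$\|\check Z-\overline Z\|_F\le2\Big(\|Z^*-\overline Z\|_F+\|\widetilde Z-Z^*-\Gamma\|_F+\max_{\mathbf a}\|Q_{\mathbf a}\Gamma\|_F\Big).$$

These $n^M$ projections depend only on $D$, so they are independent of $\Gamma$. Take a $1/2$-net of the unit sphere of matrices with columns in each subspace. By (S9), Lemma 5 and a union bound,

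$$\max_{\mathbf a}\|Q_{\mathbf a}\Gamma\|_F^2\le C\{n^{2d/(2s+d)}+\log n\}/n$$

except with probability $n^{-2}$. Combining this with (S10) and Lemma 5, we obtain

$$\mathbb E\{\ell(\check Z,Z^*)1_{\mathcal E}\}\le C\Big\{h^{2s}+\frac1m+\frac{n^{2d/(2s+d)}+\log^2n}{n^2}\Big\}\le C\Big\{\frac1m+n^{-4s/(2s+d)}\Big\}.\qquad∎$$
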